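\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}_{\rho}}
\newcommand{\SIV}{\tilde{\mathcal{S}}^{\mathsf{IV}}}
\newcommand{\SNE}{\tilde{\mathcal{S}}^{\mathsf{EIRM}}}

\title{Invariant Risk Minimization Games without Affine Closure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant risk minimization games train an ensemble in which each environment controls one classifier. Ahuja, Shanmugam, Varshney and Dhurandhar proved that the Nash equilibria of this game are the invariant predictors when the classifiers form a vector space. This hypothesis excludes the bounded classes on which equilibria are guaranteed to exist. We extend the equivalence to bounded classes and determine how far it goes. If the risks have condition number $\kappa$ and $w^*$ is an invariant classifier, the equivalence holds on every Hilbert ball of radius at least $\frac{1+\kappa}{2\sqrt\kappa}\|w^*\|$. On larger balls it survives a fraction of environments that violate invariance. The trade-off between radius and fraction is sharp. The shape of the class is also forced: in dimension at least three, centered ellipsoids are the only compact classes for which a large radius restores the equivalence. For least squares, the same threshold governs correlated equilibria and the convergence of gradient play. We also give sharp bounds for smooth convex losses without any condition number.
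\end{abstract}

\section{Introduction}

A classifier trained in a few hospitals may learn to recognize the scanner instead of the disease, and then fail in the next hospital. Invariant risk minimization (IRM) \cite{irm} guards against such shortcuts by looking for a representation on which one classifier is optimal in every training environment.

The authors of \cite{games} turned this requirement into a game. Each environment chooses a classifier, the choices are averaged, and each environment pays its own risk for the average. Their main theorem identifies the pure Nash equilibria (NE) with the invariant predictors. It assumes \emph{affine closure}: the classifiers form a vector space, so any environment can undo the moves of all the others. Their existence theorem for pure NE, however, assumes a bounded class. There they obtain invariance only for equilibria in the interior, and they raise the question of when the boundary is reached.

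In this work, we prove the equivalence for bounded classes, including equilibria on the boundary. Suppose that a fraction $1-\alpha$ of the environments have condition number at most $\kappa$ and share an optimal classifier $w^*$. The other environments are arbitrary. We show that every NE of the game on a Hilbert ball of radius $\rho$ has ensemble exactly $w^*$ provided that
\begin{equation}\label{eq:intro}
\rho\Big((1-\alpha)\frac{2\sqrt\kappa}{1+\kappa}-\alpha\Big)\ \ge\ \|w^*\| .
\end{equation}
Whenever \eqref{eq:intro} fails, there is a regression problem with a spurious equilibrium. The setting of \cite{games} corresponds to $\rho=\infty$ and $\alpha=0$. With $\alpha>0$ the bounded game does more than the unbounded one, which may then have no equilibrium.

Could another bounded class serve as well? We prove that it cannot. In dimension at least three, every compact class other than a centered ellipsoid has spurious equilibria at every scale, even when all environments share an optimal classifier. This covers the $\ell_1$ ball, the $\ell_\infty$ ball used in later work \cite{lrg}, and nonconvex classes.

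Finally, we extend the equivalence to correlated equilibria for least squares, and we give two learning rules that converge under \eqref{eq:intro}.

\section{Related Work}

\subsection{Invariance Principles and Ensemble Games}

IRM \cite{irm} grew out of invariant causal prediction \cite{icp}. Whether invariant predictors generalize is a separate question \cite{kamath,risks}, which we do not address.

The closest work to ours, besides \cite{games}, is on linear regression games \cite{lrg}. Its authors confine linear classifiers to an $\ell_\infty$ ball. Assuming that features whose coefficients vary across environments are uncorrelated with all other features, they describe the equilibria coordinate by coordinate and analyze best response dynamics. The idea that bounding the actions makes the game robust to disagreement is theirs. We allow arbitrary correlations, nonlinear classifiers and other losses, and we show that the $\ell_\infty$ ball does not work in this generality. Federated variants of the game, with experiments on damping its oscillations, appear in \cite{fl}.

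\subsection{Voting, Robust Optimization, and Location Theory}

On an interval, the ensemble game is the average voting game, whose outcome is a generalized median \cite{rt}. On a ball, each dissatisfied player acts along its normalized gradient, as in directional equilibria \cite{cd}. Our Assumption~\ref{ass} is the acute angle condition of robust optimization. Turan et al.\ \cite{turan} showed that under it the normalized subgradient method tolerates random corruption with probability below $c/(1+c)$, where $c$ is the cosine of the angle. That is the limit of our threshold as $\rho\to\infty$. The constant $2\sqrt\kappa/(1+\kappa)$ comes from the Kantorovich inequality; see \cite{gus}.

Our characterization of ellipsoids relies on a theorem of Ben\'itez, Fern\'andez and Soriano on Fermat--Torricelli points \cite{bfs}, later generalized in \cite{pak}. We study correlated equilibria through small deviations, as Neyman did for potential games \cite{neyman}. Using one potential both for deviations and as a Lyapunov function of gradient play follows \cite{ahunbay}. Our second learning rule is a Frank--Wolfe iteration \cite{fw}, analyzed by Blackwell's approachability argument \cite{blackwell}.

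\section{Preliminaries}

\subsection{Game Theory Concepts}

An action is a \emph{best response} if it minimizes the player's cost given the actions of the others. A \emph{pure NE}, or simply NE, is a profile of best responses. We call an NE \emph{minimal} if each action has the least norm among that player's best responses. When best responses are unique, every NE is minimal.

A \emph{correlated equilibrium} is a random profile such that no player lowers its expected cost by replacing its action with a measurable function of that action. Pure and mixed NE are special cases. When actions are unbounded, we require actions and deviations to be square integrable.

\subsection{Invariant Risk Minimization}

There are $n\ge2$ training environments with data $(X^e,Y^e)$. The constraint in IRM and the equilibrium condition both concern one representation at a time, so we fix a representation $\Phi$. Classifiers belong to a real separable Hilbert space $V$, such as $\R^d$, a reproducing kernel Hilbert space (RKHS), or a closed subspace of $L^2$. The risk of $w\in V$ is
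\[R^e(w)=\E\big[\ell(w(\Phi(X^e)),Y^e)\big].\]

\textbf{Invariant predictor.} A classifier $w\in\mathcal H\subseteq V$ is \emph{invariant in $\mathcal H$} if it minimizes every $R^e$ over $\mathcal H$. The invariant predictor is then $w\circ\Phi$.

\textbf{Least squares.} A \emph{least squares problem} has risks
\[R^e(w)=\tfrac12\ip{A_e(w-f_e)}{w-f_e}+\text{const},\]
where $A_e$ is bounded, self-adjoint and positive semidefinite. On $\R^d$ every such family arises from data: take $\Phi(X^e)\sim N(0,A_e)$, let $Y^e$ be $\ip{f_e}{\Phi(X^e)}$ plus independent centered noise, and let $\ell$ be half the squared error.

\section{Bounded Ensemble Invariant Risk Minimization Games}

\subsection{Game-Theoretic Formulation}

In the ensemble game $\Gamma(\mathcal H)$, environment $e$ chooses $w^e\in\mathcal H$ and pays $R^e(w^{av})$, where $w^{av}=\frac1n\sum_e w^e$. A profile is an NE when
\[R^e(w^{av})\le R^e\big(w^{av}+\tfrac1n(u-w^e)\big)\qquad\text{for all }u\in\mathcal H\text{ and all }e.\]
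Let $\SNE(\mathcal H)$ be the set of NE. Let $\SIV(\mathcal H)$ be the set of profiles in $\mathcal H^n$ whose average is invariant in $\mathcal H$. Theorem 1 of \cite{games} states that these sets are equal if $\mathcal H$ is a vector space.

If equality is demanded for all data, this hypothesis can hardly be weakened.

\begin{proposition}\label{prop}
Let $\mathcal H\subseteq\R^d$ be closed and nonempty. If every NE ensemble is invariant in $\mathcal H$ for every least squares problem with all $A_e=I$, then $\mathcal H$ is an affine subspace.
\end{proposition}

All proofs are in the Appendix. The proof of Proposition~\ref{prop} uses the fact that a game with a boundary can have equilibria when the environments disagree. For bounded classes, the question to ask is therefore the following. \emph{When an invariant classifier exists, are the equilibria exactly its decompositions?} We first study the balls $\B=\{w\in V:\|w\|\le\rho\}$ with $0<\rho<\infty$.

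\subsection{Equivalence Between NE and Invariant Predictors}

\begin{assumption}[$c$-alignment]\label{ass}
Let $0<c\le1$. The risk $R^e$ is Fr\'echet differentiable and has a global minimizer $f_e\in V$, which is its only critical point. For all $w\in V$,
\[\ip{\nabla R^e(w)}{w-f_e}\ \ge\ c\,\|\nabla R^e(w)\|\,\|w-f_e\|.\]
\end{assumption}

\textbf{Examples of aligned risks.} A $\mu$-strongly convex risk with $L$-Lipschitz gradient is aligned with
\[c=c_\kappa:=\frac{2\sqrt\kappa}{1+\kappa},\qquad \kappa=L/\mu .\]
Logistic regression with bounded nondegenerate features is aligned when it has a minimizer, and some nonconvex risks are aligned too. The Appendix verifies these claims. Our main result follows.

\begin{theorem}\label{main}
Let $G$ be a nonempty set of environments that satisfy Assumption~\ref{ass}. Put $\alpha=1-|G|/n$ and $\beta=(1-\alpha)c-\alpha$.
\begin{enumerate}
\item[(a)] For every NE of $\Gamma(\B)$ and every $u\in V$,
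\begin{equation}\label{eq:main}
\|w^{av}-u\|^2+(\rho\beta-\|u\|)\,\|w^{av}-u\|\ \le\ \frac{(1+c)\rho}{n}\sum_{e\in G}\|f_e-u\| .
\end{equation}
\item[(b)] Suppose that $f_e=w^*$ for all $e\in G$ and that $\rho\beta\ge\|w^*\|$. Then every NE has $w^{av}=w^*$. If the risks outside $G$ are convex and differentiable, an NE exists.
\item[(c)] The threshold in (b) is sharp. Let $V=\R^d$ with $d\ge3$, let $|G|\ge2$, and let $c=c_\kappa$ for some $\kappa\ge1$. For all $w^*$ and $\rho$ with $\rho\beta<\|w^*\|$, there is a least squares problem with $I\preceq A_e\preceq\kappa I$ for all $e$ and $f_e=w^*$ for all $e\in G$ that has an NE with $w^{av}\ne w^*$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
Suppose that every environment satisfies Assumption~\ref{ass} and that $w^*$ is invariant in $V$. If $\rho\ge\|w^*\|/c$, then $\SIV(\B)=\SNE(\B)\neq\emptyset$.
\end{corollary}

\textbf{Significance of Theorem~\ref{main} and Corollary~\ref{cor1}}
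\begin{itemize}
\item Corollary~\ref{cor1} is the conclusion of \cite[Theorem 1]{games} for a class closed under neither sums nor scalar multiples. The radius does not depend on $n$ or on the dimension. Above it, all gradients vanish at every equilibrium, so the constraint exerts no force even on players at the boundary.
\item With $\alpha>0$, the IRM constraint may be infeasible for $\Phi$, and the minimizer of the pooled risk may be arbitrarily far from $w^*$. The bounded game still returns $w^*$, without knowing $G$.
\item Part (a) does not assume that an invariant classifier exists. It applies, for example, to aligned empirical risks whose minimizers only lie near $w^*$. If $\rho\beta>\|w^*\|$, the error of the ensemble is at most linear in the average error of those minimizers.
\end{itemize}

\textbf{Role of the shape of the class.} The next result shows that Hilbert balls are the only compact classes with this behavior. It does not assume convexity or symmetry.

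\begin{theorem}\label{shape}
Let $d\ge3$ and let $K\subset\R^d$ be compact with $0$ in its interior. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $n\ge2$ and every least squares problem with positive definite $A_e$ and a common minimizer, $\SIV(\rho K)=\SNE(\rho K)$ for all sufficiently large $\rho$.
\item[(ii)] $K=\{w:w^{\top}Qw\le1\}$ for a positive definite matrix $Q$.
\end{enumerate}
If (ii) fails, there are one such problem, with common minimizer $0$, and a vector $x\ne0$ such that $\rho x$ is an NE ensemble of $\Gamma(\rho K)$ for every $\rho>0$. If $K$ is the unit ball of a norm, three environments suffice for this problem.
\end{theorem}

\textbf{Significance of Theorem~\ref{shape}.} For a class other than an ellipsoid, increasing the radius does not approach the affinely closed game. The spurious equilibria move away from the invariant classifier in proportion to $\rho$. The number three cannot be lowered; see the remark after the proof.

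\textbf{Role of the loss.} By Theorem~\ref{main}(c), no finite radius works for all condition numbers. Alignment may also fail altogether, for instance in an RKHS or when the environments have different supports. The next theorem covers these cases. It concerns minimal NE, because an environment that is indifferent to some direction could otherwise push the ensemble along it at no cost.

\begin{theorem}\label{convex}
Suppose that every $R^e$ is convex with $L$-Lipschitz gradient and that $w^*$ is invariant in $V$. Put $\Delta_e(w)=R^e(w)-R^e(w^*)$.
\begin{enumerate}
\item[(a)] Every minimal NE of $\Gamma(\B)$ satisfies
\[\frac1n\sum_e\sqrt{\Delta_e(w^{av})}\ \le\ \sqrt{\frac L2}\;\frac{\|w^*\|^2}{4\rho}.\]
For every $L$ and every $\rho>\|w^*\|/2>0$, equality is attained by a least squares problem in $\R^2$.
\item[(b)] If moreover $\frac1n\sum_e\Delta_e(w)\ge\frac\mu2\|w-w^*\|^2$ for all $w$, where $\mu>0$, and if $\rho\ge(L/\mu)\|w^*\|$, then every minimal NE has $w^{av}=w^*$.
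\end{enumerate}
\end{theorem}

For regression, a suitable norm removes all assumptions on the feature distributions.

\begin{corollary}\label{cor2}
Let $\ell$ be half the squared error, with square integrable labels. Let $\bar P$ be the average of the laws of the $\Phi(X^e)$, and let $V$ be any closed subspace of $L^2(\bar P)$. If $w^*$ is invariant in $V$ and $\rho\ge n\|w^*\|$, then minimal NE of $\Gamma(\B)$ exist and all have $w^{av}=w^*$. The factor $n$ cannot be reduced. The radius $\rho=n\big(\frac1n\sum_e\E|Y^e|^2\big)^{1/2}$ is large enough for every $\Phi$.
\end{corollary}

If the laws of the $\Phi(X^e)$ have the same null sets, the risks in Corollary~\ref{cor2} are strictly convex, and the conclusion holds for all NE.

\subsection{Existence of Equilibria and Correlated Equilibria}

In finite dimension, with convex risks, $\Gamma(\B)$ always has an NE \cite{debreu}, \cite[Theorem 3]{games}. Existence and equivalence now hold in the same game. In particular, when all environments are $c$-aligned, any single NE decides whether $\Phi$ admits an invariant classifier of norm at most $c\rho$. It does if and only if $\|w^{av}\|\le c\rho$ and all gradients vanish at $w^{av}$.

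The authors of \cite{games} also prove that mixed NE exist, but do not relate them to invariance. For least squares, randomization and correlation create no new ensembles.

\begin{theorem}\label{ce}
Consider a least squares problem with $\mu I\preceq A_e\preceq LI$, where $\mu>0$, and put $\kappa=L/\mu$.
\begin{enumerate}
\item[(a)] If $w^*$ is invariant in $V$ and $\rho\ge\|w^*\|/c_\kappa$, then in every correlated equilibrium of $\Gamma(\B)$ the ensemble equals $w^*$ almost surely.
\item[(b)] The game $\Gamma(V)$ has a correlated equilibrium if and only if an invariant classifier exists. In every correlated equilibrium, the ensemble equals that classifier almost surely.
\end{enumerate}
\end{theorem}

Part (b) strengthens \cite[Theorem 1]{games} for least squares in the affinely closed setting itself.

\subsection{Algorithms for Finding the Equilibrium Ensemble}

We consider two rules, and write $w_t$ for the ensemble in round $t$. Both start from arbitrary actions in $\B$ in round $1$.
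\begin{itemize}
\item \textbf{Gradient play.} Each environment sets $w^e_{t+1}=\Pi\big(w^e_t-\eta\nabla R^e(w_t)\big)$, where $\Pi$ is the projection onto $\B$. This is the fixed-representation algorithm of \cite{games} with exact gradients and a projection.
\item \textbf{Averaged play.} Let $\bar w_t=\frac1t\sum_{s\le t}w_s$. Each $e\in G$ chooses $w^e_{t+1}$ to minimize $\ip{\nabla R^e(\bar w_t)}{\cdot\,}$ over $\B$. The other environments choose any actions in $\B$, possibly adversarially.
\end{itemize}

\begin{theorem}\label{alg}
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{ce}(a), gradient play with $0<\eta\le1/L$ satisfies $\sum_{t\ge1}\|w_t-w^*\|^2\le4\rho^2/(\eta\mu)$. In particular $w_t\to w^*$.
\item[(b)] In the setting of Theorem~\ref{main}, suppose that $f_e=w^*$ on $G$ and $\gamma:=\rho\beta-\|w^*\|\ge0$. Then averaged play satisfies $\|\bar w_t-w^*\|\le2\rho/\sqrt t$. If $\gamma>0$, it also satisfies $\|\bar w_t-w^*\|\le2\rho(1+\rho/\gamma)/t$.
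\end{enumerate}
\end{theorem}

The equilibrium in Theorem~\ref{main}(c) is a fixed point of both rules. Hence the radius in Theorem~\ref{alg}, like that in Theorem~\ref{ce}(a), is sharp.

\section{Examples}

\textbf{Correlated features on a box.} Let $n=2$, $w^*=(1,-1)$, and
\[A_1=\begin{pmatrix}5&2\\2&1\end{pmatrix},\qquad A_2=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad f_1=f_2=w^*.\]
The negative gradients at $0$ are $(3,1)$ and $(-1,-3)$. So on $[-\rho,\rho]^2$ the profile $w^1=(\rho,\rho)$, $w^2=-w^1$ is an NE with ensemble $0$, for every $\rho$. The arXiv version of \cite[Theorem 2]{lrg} allows features with equal coefficients to be correlated; the example shows that this case needs a further hypothesis. For these matrices $c_\kappa=1/3$. On the Euclidean disc of radius $\rho\ge3\sqrt2$, every equilibrium has ensemble $w^*$.

\textbf{A causal model with interventions on the label.} Let $\Phi$ select the causal parents of the label. For $e\in G$, let $Y^e=g(\Phi(X^e))+\epsilon^e$, with centered square integrable noise independent of the parents. Outside $G$, the mechanism of the label may change arbitrarily. Take the squared loss and $V=L^2(Q)$ with $g\in V$. Suppose that the laws of $\Phi(X^e)$ have bounded densities with respect to $Q$, which lie in $[\mu,L]$ for $e\in G$. Then $A_e$ is multiplication by the density and $f_e=g$ on $G$. Under \eqref{eq:intro} with $w^*=g$, every NE recovers the nonlinear mechanism $g$. Table~\ref{tab} lists some thresholds.

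\begin{table}[h]
\centering
\caption{Thresholds from Theorem~\ref{main}.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Condition number $\kappa$ & $1$ & $4$ & $9$ & $100$\\
\midrule
Least $\rho/\|w^*\|$ when $\alpha=0$ & $1$ & $5/4$ & $5/3$ & $101/20$\\
Supremum of tolerated $\alpha$ & $1/2$ & $4/9$ & $3/8$ & $20/121$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

When an invariant classifier exists, the equivalence between equilibria and invariant predictors extends from vector spaces to Hilbert balls above a sharp radius. In dimension at least three, it extends to no other compact shape. The bounded game also tolerates environments that violate invariance, and simple rules find its equilibrium ensemble. Unlike the theorem of \cite{games}, our results need conditions on the loss, as Theorem~\ref{main}(c) shows they must. They do not cover networks of fixed width or the outer search over representations.

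\section{Appendix}

\subsection{Examples of risks that satisfy alignment}

We use two standard inequalities \cite[Theorems 2.1.5 and 2.1.12]{nesterov}, whose proofs are unchanged in a Hilbert space. Let $R$ be convex with $L$-Lipschitz gradient and minimizer $f$, and put $g=\nabla R(w)$. Then
\begin{equation}\label{eq:smooth}
\ip{g}{w-f}\ \ge\ R(w)-R(f)+\frac{\|g\|^2}{2L}.
\end{equation}
If $R$ is also $\mu$-strongly convex, then
\begin{equation}\label{eq:strong}
\ip{g}{w-f}\ \ge\ \frac{\mu L\|w-f\|^2+\|g\|^2}{\mu+L}.
\end{equation}

\begin{itemize}
\item \textbf{Strongly convex smooth risks.} By the AM--GM inequality, the right side of \eqref{eq:strong} is at least $c_\kappa\|g\|\|w-f\|$. In particular, if $\mu I\preceq A\preceq LI$, then
\begin{equation}\label{eq:kant}
\ip{Ax}{x}\ge c_\kappa\|Ax\|\|x\|\qquad\text{for all }x.
\end{equation}
The same inequality holds for $A^{-1}$, whose spectral bounds have the same ratio.
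\item \textbf{Logistic regression.} Let the features in $\R^d$ be bounded, with a nonsingular second moment matrix, and let $f$ minimize the risk. The Hessian is continuous and positive definite, so it lies between some $\mu I\succ0$ and $LI$ on the unit ball around $f$. On that ball the cosine between $g$ and $w-f$ is at least $\mu/L$. Outside it, convexity gives $\ip{g}{w-f}\ge\mu\|w-f\|$, while $\|g\|$ is bounded by a constant $M$. So $c=\min(\mu/L,\mu/M)$ works.
\item \textbf{Nonconvex risks.} Composing $R$ with a function that has a positive derivative changes neither the direction of the gradient nor the minimizer. It therefore preserves alignment.
\end{itemize}

\subsection{Theorems and Proofs}

\begin{lemma}\label{br}
Let $R^e$ be differentiable and put $g=\nabla R^e(w^{av})$.
\begin{enumerate}
\item[(i)] If $w^e$ is a best response in $\Gamma(\B)$ and $g\ne0$, then $w^e=-\rho g/\|g\|$.
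\item[(ii)] If $R^e$ is convex and $w^e$ minimizes $\ip{g}{\cdot\,}$ over $\mathcal H$, then $w^e$ is a best response in $\Gamma(\mathcal H)$. If it is the only minimizer, it is the only best response.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), differentiate along the segment from $w^e$ to any $u\in\B$. This gives $\ip{g}{u-w^e}\ge0$, and the only minimizer of $\ip{g}{\cdot\,}$ on $\B$ is $-\rho g/\|g\|$. For (ii), convexity gives
\[R^e\big(w^{av}+\tfrac1n(u-w^e)\big)\ge R^e(w^{av})+\tfrac1n\ip{g}{u-w^e}.\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop}}]
Any profile is an NE when every $f_e$ equals its average. That average is then invariant in $\mathcal H$, so it belongs to $\mathcal H$. Thus $x+(y-x)/n\in\mathcal H$ for all $x,y\in\mathcal H$. The intersection of $\mathcal H$ with a line is therefore closed and has no gaps, so $\mathcal H$ is convex.

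If $\mathcal H$ is not affine, it has a relative boundary point $u$. There are then a vector $\nu$ and a point $u'\in\mathcal H$ such that $u$ maximizes $\ip{\nu}{\cdot\,}$ on $\mathcal H$ and $\ip{\nu}{u'}<\ip{\nu}{u}$. Let $w$ be the average of the profile $(u,u',\dots,u')$. Put $f_1=w+\nu$ and $f_e=w$ for $e>1$. The profile is an NE by Lemma~\ref{br}(ii). But the derivative of $R^1$ at $w$ in the feasible direction $u-w$ is $-\frac{n-1}{n}\ip{\nu}{u-u'}<0$. So $w$ is not invariant in $\mathcal H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
(a) Write $w=w^{av}$, $v=u-w$ and $d_e=\|f_e-u\|$. For $e\in G$ we have
\[\ip{w^e}{f_e-w}\ge\rho c\|f_e-w\|.\]
Indeed, if $\nabla R^e(w)=0$, then $w=f_e$. Otherwise the inequality follows from Lemma~\ref{br}(i) and alignment. Since $\|w^e\|\le\rho$ and $\|f_e-w\|\ge\|v\|-d_e$,
\[\ip{w^e}{v}\ \ge\ \rho c\|f_e-w\|-\rho d_e\ \ge\ \rho c\|v\|-(1+c)\rho d_e .\]
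For $e\notin G$ we use only $\ip{w^e}{v}\ge-\rho\|v\|$. Averaging over all environments gives
\[\ip{w}{v}\ \ge\ \rho\beta\|v\|-\frac{(1+c)\rho}{n}\sum_{e\in G}d_e .\]
On the other hand, $\ip{w}{v}=\ip{u}{v}-\|v\|^2\le\|u\|\|v\|-\|v\|^2$. Together these give \eqref{eq:main}.

(b) With $u=w^*$, both terms on the left of \eqref{eq:main} are nonnegative and the right side is zero. Hence $w^{av}=w^*$.

For existence, let each $e\notin G$ choose a minimizer of $\ip{\nabla R^e(w^*)}{\cdot\,}$ on $\B$. Let each $e\in G$ choose
\[\frac{1}{1-\alpha}\Big(w^*-\frac1n\sum_{q\notin G}w^q\Big).\]
This vector has norm at most $(\|w^*\|+\alpha\rho)/(1-\alpha)\le c\rho\le\rho$. The ensemble is $w^*$, which is globally optimal for the members of $G$. The others best respond by Lemma~\ref{br}(ii).

(c) Choose a unit vector $a$ with $w^*=\|w^*\|a$, and put $s=\sqrt{1-c^2}$. Choose unit vectors $b_e\perp a$, for $e\in G$, that sum to zero. Equally spaced points on a circle in $a^\perp$ will do. Set
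\[w^e=\rho(ca+sb_e)\quad(e\in G),\qquad w^e=-\rho a\quad(e\notin G).\]
Then $w^{av}=\rho\beta a$, and $w^*-w^{av}=\tau a$ with $\tau>0$.

For $e\in G$, let $A_e$ be the identity on $\{a,b_e\}^\perp$, and in the orthonormal basis $(a,b_e)$ let it be
\[\sqrt\kappa\begin{pmatrix}c&s\\ s&(1+s^2)/c\end{pmatrix}.\]
This block has determinant $\kappa$ and trace $2\sqrt\kappa/c=1+\kappa$, so its eigenvalues are $1$ and $\kappa$. With $f_e=w^*$ we get $-\nabla R^e(w^{av})=\tau A_ea=(\tau\sqrt\kappa/\rho)\,w^e$. For $e\notin G$, take $A_e=I$ and $f_e=w^{av}-a$, so that $-\nabla R^e(w^{av})=w^e/\rho$. Every $w^e$ has norm $\rho$, and Lemma~\ref{br}(ii) shows that the profile is an NE.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor1}}]
Each risk has the unique minimizer $w^*$, and $w^*\in\B$. So $\SIV(\B)$ consists of the profiles with average $w^*$, among them $(w^*,\dots,w^*)$. These profiles are NE, since every risk is at its global minimum. Theorem~\ref{main}(b) with $\alpha=0$ gives the reverse inclusion.
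\end{proof}

We now prepare the proof of Theorem~\ref{shape}. Let $C$ be the convex hull of $K$, and let $h(\nu)=\max_{u\in C}\ip{\nu}{u}$. The function $h$ is convex, positively homogeneous, and positive away from $0$. Its subdifferential $\partial h(\nu)$ is the set of maximizers in its definition. Whenever $\ip{\nu}{v}>0$, the matrix
\begin{equation}\label{eq:A}
A[v,\nu]=\frac{\nu\nu^\top}{\ip{\nu}{v}}+I-\frac{vv^\top}{\|v\|^2}
\end{equation}
is positive definite and maps $v$ to $\nu$.

Call $K$ \emph{bad} if there are a least squares problem, with positive definite $A_e$ and all $f_e=0$, and a vector $x\neq0$ such that $\rho x$ is an NE ensemble of $\Gamma(\rho K)$ for every $\rho>0$. Badness is preserved by invertible linear changes of coordinates.

\begin{lemma}\label{obs}
Suppose that there are finitely many vectors $\nu_i$, points $u_i\in\partial h(\nu_i)$ and weights $\lambda_i>0$ such that $s=\sum_i\lambda_iu_i$ satisfies $\ip{\nu_i}{s}<0$ for all $i$. Then $K$ is bad. If all $u_i\in K$ and all $\lambda_i=1$, one environment per index suffices.
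\end{lemma}
\begin{proof}
Write each $u_i$ as a convex combination, with positive coefficients, of points of $K$. These points also maximize $\ip{\nu_i}{\cdot\,}$, so we may assume that $u_i\in K$. The inequalities are strict, so we may take the weights to be rational. After scaling and repeating indices, all weights equal $1$.

Let $n$ be the number of indices. Then $n\ge2$, because $\ip{\nu_i}{u_i}=h(\nu_i)>0$. Put $A_i=A[-s,\nu_i]$ and $w^i=\rho u_i$. The ensemble is $\rho s/n\ne0$, and the gradient of $R^i$ there is $-(\rho/n)\nu_i$. By Lemma~\ref{br}(ii), the profile is an NE.
\end{proof}

We use the following published result.

\medskip\noindent\textbf{Theorem} (Ben\'itez, Fern\'andez and Soriano \cite{bfs}). \emph{A real normed space of dimension at least three is an inner product space if and only if, for any three points $a_1,a_2,a_3$, the set of minimizers of $x\mapsto\sum_i\|a_i-x\|$ meets the convex hull of the three points.}

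\begin{proof}[\textbf{Proof of Theorem~\ref{shape}}]
If (ii) holds, give $\R^d$ the inner product defined by $Q$. The finitely many risks are strongly convex and smooth in this norm, so Corollary~\ref{cor1} gives (i). If $K$ is bad, then (i) fails, since $0$ is the only invariant classifier. It remains to show that $K$ is bad whenever (ii) fails. There are three cases.

\emph{Case 1: $C\ne-C$.} The function $\varphi(\nu)=\log h(\nu)-\log h(-\nu)$ is locally Lipschitz on the connected set $\R^d\setminus\{0\}$. It is odd and not identically zero, hence not constant. By Rademacher's theorem there is $\nu\ne0$ such that $h$ is differentiable at both $\pm\nu$ and
\[q:=\nabla\varphi(\nu)=\frac{\nabla h(\nu)}{h(\nu)}+\frac{\nabla h(-\nu)}{h(-\nu)}\ne0 .\]
For $\varepsilon>0$, put $\nu_\pm=\pm\nu-\varepsilon q$ and choose $u_\pm\in\partial h(\nu_\pm)$. As $\varepsilon\to0$, we have $u_\pm\to\nabla h(\pm\nu)$, by compactness and uniqueness of the maximizers at $\pm\nu$. Hence
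\[\lambda_\pm:=\frac1{\ip{\pm\nu}{u_\pm}}\ \longrightarrow\ \frac1{h(\pm\nu)}>0 .\]
The vector $s=\lambda_+u_++\lambda_-u_-$ satisfies $\ip{\nu}{s}=1-1=0$ and tends to $q$. For small $\varepsilon$ we get $\ip{\nu_\pm}{s}=-\varepsilon\ip{q}{s}<0$, and Lemma~\ref{obs} applies.

\emph{Case 2: $C=-C$, but $C$ is not an ellipsoid.} Then $h$ is a norm that does not come from an inner product. By the cited theorem, there are $a_1,a_2,a_3$ such that the set $M$ of minimizers of $F(x)=\sum_ih(a_i-x)$ is disjoint from the convex hull of the $a_i$. Both sets are compact and convex. So there is $v$ with $\ip{a_i-x}{v}>0$ for all $i$ and all $x\in M$.

For small $t>0$, the function $F(x)-t\ip{v}{x}$ has a minimizer $x_t$, because $F$ grows at least linearly. As $t\to0$, these minimizers stay bounded and their limit points lie in $M$. Fix $t$ so small that $\nu_i=a_i-x_t$ satisfies $\ip{\nu_i}{v}>0$ for $i=1,2,3$. The optimality condition at $x_t$ provides $u_i\in\partial h(\nu_i)$ with $u_1+u_2+u_3=-tv$. Lemma~\ref{obs} applies with unit weights. If $K$ is the unit ball of a norm, then $K=C$ and three environments suffice.

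\emph{Case 3: $C$ is a centered ellipsoid, but $K\ne C$.} Change coordinates so that $C$ is the Euclidean unit ball. Then $K$ contains the unit sphere, which consists of extreme points of $C$.

Take $p\in C\setminus K$; note that $p\neq0$. Let $p_1$ be the first point of $K$ beyond $p$ on the ray from $0$ through $p$. Choose $p'\in[p,p_1)$ closer to $p_1$ than to $p$, and let $u_0$ be a point of $K$ nearest to $p'$. Every point of $K\cap[0,p']$ lies in $[0,p)$, so it is farther from $p'$ than $p_1$ is. Hence $u_0\notin[0,p']$. It follows that $u_0\ne0$ and that the nonzero vector $\nu=p'-u_0$ is not a positive multiple of $u_0$. The unit vector $v$ in the direction of $\nu/\|\nu\|-u_0/\|u_0\|$ therefore satisfies
\[\ip{\nu}{v}>0>\ip{u_0}{v}.\]

Write $u_0=-av+b$, where $0<a\le1$, $b\perp v$ and $\|b\|\le1$. Put $A_0=A[v,\nu]$, and choose $t\in(0,a)$ with $tI\preceq A_0$. Let $r=\sqrt{1-(a-t)^2/4}$. Since $2r>1$ and $\dim v^\perp\ge2$, there are $b_1,b_2\perp v$ of length $r$ with $b_1+b_2=-b$. For $i=1,2$, set
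\[u_i=\tfrac12(a-t)v+b_i,\qquad A_i=A[v,u_i].\]
These $u_i$ are unit vectors, so they lie in $K$, and $u_0+u_1+u_2=-tv$.

Consider the profile $(\rho u_0,\rho u_1,\rho u_2)$, whose ensemble is $-\rho tv/3$. For $i=1,2$, the gradient of $R^i$ there is $-(\rho t/3)u_i$, so these players best respond by Lemma~\ref{br}(ii). Suppose that player $0$ deviates to $\rho u$ with $u\in K$, and put $y=u-u_0$. Its risk changes by
\[\frac{\rho^2}{18}\big(\ip{A_0y}{y}-2t\ip{\nu}{y}\big)\ \ge\ \frac{\rho^2t}{18}\big(\|y-\nu\|^2-\|\nu\|^2\big).\]
This is nonnegative, because $\|y-\nu\|=\|u-p'\|\ge\|u_0-p'\|=\|\nu\|$. So the profile is an NE and $K$ is bad.
\end{proof}

\textbf{Remark.} Two environments cannot detect a norm ball $K$ with $C^1$ boundary, such as the $\ell_4$ ball. To see this, take a problem as in (i) with $n=2$ and minimizer $w^*$, and an NE with $v=w^*-w^{av}\ne0$. Player $1$ could play $-w^2$, so $R^1(w^{av})\le R^1(0)$. Thus $w^{av}$ is bounded independently of $\rho$. Both actions lie on the boundary of $\rho K$, with unit outer normals $N_e=A_ev/\|A_ev\|$. By \eqref{eq:kant}, $\|N_1+N_2\|\ge2c_\kappa$. But $w^1/\rho+w^2/\rho\to0$ as $\rho\to\infty$, and the normal map of $K$ is odd and uniformly continuous. This is a contradiction for large $\rho$.

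\begin{proof}[\textbf{Proof of Theorem~\ref{convex}}]
Write $w=w^{av}$, $v=w^*-w$, $g_e=\nabla R^e(w)$ and $\Delta_e=\Delta_e(w)$. We claim that
\begin{equation}\label{eq:key}
\ip{w^e}{v}\ \ge\ \rho\sqrt{2\Delta_e/L}\qquad\text{for every }e.
\end{equation}
If $g_e\ne0$, then \eqref{eq:smooth} and the AM--GM inequality give $\ip{-g_e}{v}\ge\|g_e\|\sqrt{2\Delta_e/L}$. The claim follows from Lemma~\ref{br}(i). If $g_e=0$, then $\Delta_e=0$ and $R^e$ is minimal on the whole segment $[w,w^*]$. Were $\ip{w^e}{v}<0$, the action $w^e+sv$ would be a best response of smaller norm for small $s>0$. This contradicts minimality and proves the claim.

Averaging \eqref{eq:key} gives
\begin{equation}\label{eq:avg}
\frac\rho n\sum_e\sqrt{2\Delta_e/L}\ \le\ \ip{w}{v}\ \le\ \|w^*\|\|v\|-\|v\|^2\ \le\ \frac{\|w^*\|^2}{4},
\end{equation}
which is the bound in (a).

For equality, take $n=2$ and write $w^*=2a$. Choose $b\perp a$ with $\|a\|^2+\|b\|^2=\rho^2$. Put $w^1=a+b$, $w^2=a-b$, $f_e=w^*$ and $A_e=(L/\rho^2)\,w^e(w^e)^\top$. The ensemble is $a$, and $g_e=-(L\|a\|^2/\rho^2)\,w^e$. By Lemma~\ref{br}(ii), each $w^e$ is the unique best response. Finally $\Delta_e=L\|a\|^4/(2\rho^2)$, which gives equality.

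For (b), suppose that $v\ne0$. Smoothness gives $2\Delta_e\le L\|v\|^2$, so $\sqrt{2\Delta_e/L}\ge2\Delta_e/(L\|v\|)$. The left side of \eqref{eq:avg} is then at least $\rho(\mu/L)\|v\|\ge\|w^*\|\|v\|$. This contradicts the middle inequality in \eqref{eq:avg}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor2}}]
Define $A_e$ on $V$ by $\ip{A_ex}{y}=\E\big[x(\Phi(X^e))\cdot y(\Phi(X^e))\big]$. Then $A_e\succeq0$ and $\frac1n\sum_eA_e=I$, so $A_e\preceq nI$. Since $w^*$ minimizes every risk, $\Delta_e(w)=\frac12\ip{A_e(w-w^*)}{w-w^*}$. Theorem~\ref{convex}(b) applies with $\mu=1$ and $L=n$.

For existence, take $w^e=A_ew^*$. These actions lie in $\B$ and average to $w^*$. The best responses of $e$ are the points of $\B$ in $w^e+\ker A_e$. Since $w^e\perp\ker A_e$, it has the least norm among them. The stated radius suffices because
\[\|w^*\|^2=\frac2n\sum_e\Delta_e(0)\le\frac1n\sum_e\E|Y^e|^2 .\]

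For sharpness, let $V$ be spanned by one feature that vanishes in all environments but the first, and let $w^*\ne0$ be optimal in the first. In a minimal NE the other environments play $0$, so $\|w^{av}\|\le\rho/n$. If $\rho<n\|w^*\|$, the ensemble is not $w^*$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{ce}}]
Let $(W^e)_e$ be a correlated equilibrium with ensemble $W$, and put $r_e=\E[f_e-W\mid W^e]$. Let $D$ be a function of $W^e$ such that $W^e+sD$ is an admissible deviation for all $s\in[0,1]$. The expected risk is quadratic in $s$, and its derivative at $0$ must be nonnegative. Thus
\begin{equation}\label{eq:ce}
\E\ip{A_er_e}{D}\le0 .
\end{equation}

(a) Here $f_e=w^*$. Take $D=\rho A_er_e/\|A_er_e\|-W^e$ where $r_e\ne0$, and $D=0$ elsewhere. Then $\ip{A_er_e}{D}\ge0$ pointwise, with equality only where $D=0$. So \eqref{eq:ce} forces $D=0$ almost surely, and \eqref{eq:kant} gives $\ip{W^e}{r_e}\ge\rho c_\kappa\|r_e\|$. Conditioning on $W^e$,
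\[\E\ip{W^e-w^*}{w^*-W}=\E\ip{W^e-w^*}{r_e}\ge(\rho c_\kappa-\|w^*\|)\,\E\|r_e\|\ge0 .\]
The average of the left side over $e$ is $-\E\|W-w^*\|^2$. Hence $W=w^*$ almost surely.

(b) Taking $D=r_e$ in \eqref{eq:ce} gives $r_e=0$. Therefore $f_e=\E W$ for every $e$, so $w^*:=\E W$ is invariant. Also $\E\ip{W^e-w^*}{w^*-W}=0$ for each $e$, and averaging gives $W=w^*$ almost surely. Conversely, if $w^*$ is invariant, then $(w^*,\dots,w^*)$ is an equilibrium.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{alg}}]
(a) Put $\|x\|_e^2=\ip{A_e^{-1}x}{x}$. We first show that
\[\|\Pi y-w^*\|_e\le\|y-w^*\|_e\qquad\text{for all }y\in V.\]
For a unit vector $z$ and $s\ge\rho$, inequality \eqref{eq:kant} for $A_e^{-1}$ gives
\[\frac12\frac{d}{ds}\|sz-w^*\|_e^2=s\ip{A_e^{-1}z}{z}-\ip{A_e^{-1}z}{w^*}\ge\|A_e^{-1}z\|\,(sc_\kappa-\|w^*\|)\ge0 .\]
Since $\Pi$ shrinks points outside $\B$ radially, the claim follows.

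Now let $x_t=w_t-w^*$ and $\Lambda_t=\frac1n\sum_e\|w^e_t-w^*\|_e^2$. The gradient is $\nabla R^e(w_t)=A_ex_t$, so
\[\|w^e_{t+1}-w^*\|_e^2\le\|w^e_t-w^*\|_e^2-2\eta\ip{w^e_t-w^*}{x_t}+\eta^2\ip{A_ex_t}{x_t}.\]
Averaging over $e$ and using $\eta L\le1$ gives $\Lambda_{t+1}\le\Lambda_t-\eta\|x_t\|^2$. Sum over $t$ and use $\Lambda_1\le4\rho^2/\mu$.

(b) Let $S_t=t(\bar w_t-w^*)$. If $S_t\ne0$, alignment gives $\ip{w^e_{t+1}}{S_t}\le-\rho c\|S_t\|$ for $e\in G$. For the other environments, the inner product is at most $\rho\|S_t\|$. Hence
\[\ip{w_{t+1}-w^*}{S_t}\le-\gamma\|S_t\|,\]
which also holds when $S_t=0$. We have $S_{t+1}=S_t+w_{t+1}-w^*$ and $\|w_{t+1}-w^*\|\le2\rho$. Therefore
\[\|S_{t+1}\|^2\le\|S_t\|^2-2\gamma\|S_t\|+4\rho^2,\qquad\|S_1\|\le2\rho .\]
This gives $\|S_t\|\le2\rho\sqrt t$. If $\gamma>0$, the norm does not increase in a round that starts with $\|S_t\|\ge2\rho^2/\gamma$. In any other round it increases by at most $2\rho$. So $\|S_t\|\le2\rho^2/\gamma+2\rho$ for all $t$. Dividing both bounds by $t$ completes the proof.
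\end{proof}

\end{document}
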